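# Sharp inertia thresholds for Bregman-proximal and primal-dual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a constant inertial parameter a given Bregman divergence permits in proximal point and primal-dual methods. The threshold is positive exactly when the divergence satisfies Valkonen's Cauchy inequality, and it equals 1/3 only for quadratic generating functions. For condition number $\kappa$, its exact worst-case value is $1/(2+\sqrt\kappa)$.

## 1 Introduction

The critical points of the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ F(x)+K(x,y)-G_*(y),\tag{S}$$

with $F,G_*$ convex and $K$ smooth, are the roots $u=(x,y)$ of $H(u)=(\partial F(x)+D_xK(u),\ \partial G_*(y)-D_yK(u))$. To find them, Valkonen [12, §5.2] considers the inertial method

$$0\in H(u^{k+1})+DJ(u^{k+1})-DJ(u^k)-\lambda\,[DJ(u^k)-DJ(u^{k-1})].\tag{I}$$

For the generating function $J=J^0:=J_X+J_Y-K$, this is the *inertial primal-dual Bregman-proximal splitting* (inertial PDBS). Write $B(v,u)=B_J(v,u):=J(v)-J(u)-\langle DJ(u)|v-u\rangle$. He proves convergence for $\lambda<1/(2+\beta)$, assuming the Cauchy inequality

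$$|\langle DJ(v)-DJ(u)|w-v\rangle|\le B(v,u)+\beta B(w,v).\tag{1.1}$$

In [12], this inequality is a device of the proof. We ask whether the method really needs it and, more precisely: **how much inertia does a given Bregman divergence tolerate?**

> **Notation and standing assumptions.** The space $U$ is a real Banach space, $H:U\rightrightarrows U^*$, and $\lambda\in(0,1)$. The function $J:U\to\mathbb R$ is convex, Gâteaux-differentiable, and not affine. Inequalities such as (1.1) are required on all of $U$.
>
> A *run* is a sequence $\{u^k\}_{k\ge-1}$ satisfying (I), and $h^{k+1}\in H(u^{k+1})$ is the element that realises the inclusion. We call $H$ *monotone at the root* $\hat u\in H^{-1}(0)$ if $\langle h|u-\hat u\rangle\ge0$ whenever $h\in H(u)$. This is the condition on which the theory of [12] rests.
>
> We also use $J$ blockwise, through $J^{\oplus n}(u_1,\dots,u_n):=\sum_jJ(u_j)$ on $U^n$. Other terms are in the glossary.

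The answer is $\lambda_J=1/(1+\rho(J))$, where $\rho(J)$ is the best constant in a Cauchy inequality summed along chains of points. Below $\lambda_J$, the descent inequality of [12] holds for any number of blocks and any operator monotone at a root. Above $\lambda_J$, some such problem has a periodic run.

### 1.1 Sample geometries

| Generating function | The bound $1/(2+\beta)$ | The threshold $\lambda_J$ |
|---|---|---|
| Quadratic | $1/3$ | $1/3$, attained by no other $J$ |
| Condition number $\kappa$ | $1/(2+\kappa)$ | at least $1/(2+\sqrt\kappa)$, which is sharp |
| $\frac1p\lVert\cdot\rVert_{L^p}^p$ | $O(p3^{-p})$ as $p\to\infty$ | $\sim\dfrac{\log r}{2r}$ as $r=\max\{p,\frac p{p-1}\}\to\infty$ |
| Entropy, barriers, $\cosh$ | none | $0$ |

The second row is sharp already for the inertial PDBS on a quadratic problem in $\mathbb R^2\times\mathbb R^2$. The last two rows are sharp already for the minimisation of polyhedral convex functions.

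### 1.2 Outline

In Hilbert spaces with $J=\frac12\|\cdot\|^2$, the bound $\lambda<1/3$ is due to Alvarez and Attouch [2], and its primal-dual version to Chambolle and Pock [4]. For convex minimisation in that setting, every $\lambda<1$ works [1]. In other geometries, inertia has been combined with backtracking [11] or Halpern anchoring [5], or allowed to take negative values [13]. We know of no earlier necessary condition on the divergence for (I) to converge.

Our argument has three parts:

1. a **chain Cauchy inequality**, which we compare with (1.1) in Section 2;
2. a **descent inequality** below the threshold, in Section 3; and
3. **periodic runs** above the threshold, in Section 4.

Section 5 evaluates thresholds, and Section 6 lists what remains open. The use of shift-symmetric cycles and of polygonal distance functions follows the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut [8].

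## 2 Cauchy inequalities for Bregman divergences

We write the three-point identity as

$$B(w,u)=B(w,v)+B(v,u)+R(u,v,w),\qquad R(u,v,w):=\langle DJ(v)-DJ(u)|w-v\rangle.\tag{2.1}$$

As $B\ge0$, we always have $-R(u,v,w)\le B(v,u)+B(w,v)$. So only upper bounds on $R$ matter. For $\alpha,\beta>0$, consider

$$R(u,v,w)\le\alpha B(v,u)+\beta B(w,v)\qquad(u,v,w\in U).\tag{2.2}$$

For $\alpha=1\le\beta$, this is (1.1). The *chain Cauchy inequality* is

$$\sum_{k=1}^{m-1}R(w^{k-1},w^k,w^{k+1})\le\rho\sum_{k=1}^mB(w^k,w^{k-1})\qquad(m\ge2;\ w^0,\dots,w^m\in U).\tag{CC}$$

Let $\rho(J)$ be the least $\rho\ge0$ for which (CC) holds, and $c(J)$ the least for which it holds with $m=2$. Either constant is $\infty$ if there is no such $\rho$. We set

$$\lambda_J:=\frac1{1+\rho(J)}.$$

**Lemma 2.1.**

(i) Inequality (2.2) holds if and only if

$$\alpha B(v-d/\alpha,v)\le\beta B(v+d,v)\qquad(v,d\in U).\tag{2.3}$$

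In that case $\rho(J)\le\alpha+\beta$.

(ii) We have $c(J)\le\rho(J)\le2c(J)$.

(iii) These constants are finite if and only if (1.1) holds for some $\beta$.

*Proof.* (i) Put $d=w-v$ and $z=v-d/\alpha$. By (2.1),

$$R(u,v,w)-\alpha B(v,u)=\alpha B(z,v)-\alpha B(z,u).$$

The maximum over $u$ is $\alpha B(z,v)$, attained at $u=z$. This proves the equivalence. Summing (2.2) along a chain gives $\rho(J)\le\alpha+\beta$.

(ii) This follows from the definitions and (i).

(iii) Clearly (1.1) gives $c(J)\le\max\{1,\beta\}$. Conversely, suppose (2.3) holds with $\alpha=\beta=c\ge1$. Fix $u,d\in U$, and put

$$\varphi(s):=B(u+sd,u),\qquad t:=\frac{2c+1}{2c+2},\qquad t':=t\Bigl(1+\frac1c\Bigr)=1+\frac1{2c}.$$

Apply (2.3) at $v=u+td$ with the increment $-td$. It reads $\varphi(t')\le t'\varphi'(t)$. By convexity, $\varphi'(t)\le\varphi(1)/(1-t)$. Hence

$$B(u+t'd,u)\le6c\,B(u+d,u).$$

Choose $j$ with $(t')^j\ge c$. Iterating this estimate and using (2.3) once more,

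$$B(u-d,u)\le B(u+cd,u)\le(6c)^jB(u+d,u).$$

By (i), this is (1.1) with $\beta=(6c)^j$. ∎

By (2.3), $c(J)$ measures how far the Bregman balls are from being symmetric about their centres. Qualitative equivalences like (iii) are familiar from the study of these balls in Monge–Ampère theory [7, 9].

The inequality (CC) is linear in $J$. It therefore survives non-negative combinations, integrals, and composition with affine maps. In particular,

$$\rho(J^{\oplus n})=\rho(J)\qquad\text{and}\qquad\rho(J_X+J_Y)=\max\{\rho(J_X),\rho(J_Y)\}.$$

The next lemma accounts for $K$.

**Lemma 2.2.** If $|B_K|\le\delta(B_{J_X}+B_{J_Y})$ for some $\delta<1$, then

$$\rho(J^0)+2\le\frac{1+\delta}{1-\delta}\bigl(\max\{\rho(J_X),\rho(J_Y)\}+2\bigr).$$

*Proof.* Set $w^{-1}=w^0$ and $w^{m+1}=w^m$. By (2.1), (CC) is equivalent to

$$\sum_{k=0}^mB(w^{k+1},w^{k-1})\le(\rho+2)\sum_{k=1}^mB(w^k,w^{k-1}).$$

Now use that $B_{J^0}$ lies between $1-\delta$ and $1+\delta$ times $B_{J_X}+B_{J_Y}$. ∎

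## 3 Convergence theory

### 3.1 A fundamental estimate

We test (I) as in [12], but estimate all the inertial terms at once. The comparison point serves as the last point of the chain.

**Theorem 3.1.** Let $\lambda\le\lambda_J$ and $\varepsilon:=1-\lambda/\lambda_J$. Then every run satisfies, for all $\bar u\in U$ and $N\ge1$,

$$\varepsilon B(\bar u,u^N)+\varepsilon\sum_{k=1}^NB(u^k,u^{k-1})+\sum_{k=1}^N\langle h^k|u^k-\bar u\rangle\le(1-\lambda)B(\bar u,u^0)+\lambda M.\tag{D}$$

Here $M:=\rho(J)B(u^0,u^{-1})-R(u^{-1},u^0,\bar u)$, which vanishes if $u^{-1}=u^0$.

*Proof.* Abbreviate $B_k:=B(u^k,u^{k-1})$, $R_k:=R(u^{k-1},u^k,u^{k+1})$, and

$$\theta_k:=-R(u^{k-1},u^k,\bar u)=B(\bar u,u^k)-B(\bar u,u^{k-1})+B_k.$$

Applying (I) to $u^{k+1}-\bar u$ gives

$$\langle h^{k+1}|u^{k+1}-\bar u\rangle=-\theta_{k+1}+\lambda\theta_k+\lambda R_k.\tag{3.1}$$

Therefore

$$\sum_{k=1}^N\langle h^k|u^k-\bar u\rangle=-(1-\lambda)\sum_{k=1}^N\theta_k+\lambda\theta_0+\lambda\Bigl[\sum_{k=0}^{N-1}R_k-\theta_N\Bigr].$$

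Let $E:=B(\bar u,u^N)+\sum_{k=1}^NB_k$. Then $\sum_{k=1}^N\theta_k=E-B(\bar u,u^0)$. The bracket is the left-hand side of (CC) for the chain $u^{-1},u^0,\dots,u^N,\bar u$, so it is at most $\rho(J)(B_0+E)$. Since $1-\lambda-\lambda\rho(J)=\varepsilon$, we obtain (D). ∎

**Example 3.2.** Suppose $K$ is convex-concave and $J^0$ is convex, and let $\mathcal L$ be the objective of (S). Then $\langle h^k|u^k-\bar u\rangle\ge\mathcal L(x^k,\bar y)-\mathcal L(\bar x,y^k)$ for $\bar u\in\operatorname{dom}F\times\operatorname{dom}G_*$. If $\lambda\le\lambda_{J^0}$ and $u^{-1}=u^0$, Jensen's inequality bounds this gap at the average of $u^1,\dots,u^N$ by $(1-\lambda)B_{J^0}(\bar u,u^0)/N$.

### 3.2 Convergence of iterates

The passage from (D) to convergence follows the arguments of [2, 12].

**Theorem 3.3.** Let $\lambda<\lambda_J$, and let $H$ be monotone at a root $\hat u$. The following hold for every run.

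(i) The series $\sum_kB(u^k,u^{k-1})$ and $\sum_k\langle h^k|u^k-\hat u\rangle$ converge, and so does the sequence $B(\hat u,u^k)$.

(ii) Suppose $U$ is reflexive, $B(\hat u,\cdot)$ is coercive, $DJ$ is uniformly continuous on bounded sets, and $H$ is weak-to-strong outer semicontinuous. Then the run is bounded, and its weak cluster points are roots of $H$.

(iii) Suppose, in addition, that $H$ is monotone, $J$ is strictly convex, and $DJ$ is weak-to-weak sequentially continuous. Then the run converges weakly to a root.

*Proof.* (i) The series converge by (D). By (3.1) with $\bar u=\hat u$,

$$\theta_{k+1}\le\lambda\theta_k+\lambda\rho(J)(B_k+B_{k+1}).$$

Thus the positive parts $\theta_k^+$ are summable. They dominate the increments of the non-negative sequence $B(\hat u,u^k)$, which therefore converges.

(ii) Boundedness follows from (i). Let $\varpi$ be a modulus of continuity of $DJ$ on the 1-neighbourhood of the run. For $\|e\|=1$ and $t\in(0,1]$, expand $B(u^k-te,u^{k-1})\ge0$ by (2.1). This gives

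$$\|DJ(u^k)-DJ(u^{k-1})\|\le B_k/t+\varpi(t).$$

Hence $h^k\to0$, and outer semicontinuity gives the claim.

(iii) Let $u',u''$ be weak cluster points. Applying (i) to both shows that $\langle DJ(u^k)|u'-u''\rangle$ converges. Passing to the two subsequences gives $\langle DJ(u')-DJ(u'')|u'-u''\rangle=0$, so $u'=u''$. ∎

## 4 Periodic runs

### 4.1 Exactness of the threshold

We turn a closed chain into a run by placing each of its shifts in a separate block. For an $n$-periodic sequence $\{v^k\}\subset U$ with $n\ge2$, define

$$\eta^k:=-DJ(v^k)+(1+\lambda)DJ(v^{k-1})-\lambda DJ(v^{k-2}),\qquad\Gamma(m):=\sum_{k=1}^n\langle\eta^k|v^{k+m}\rangle.$$

Over a period, $\sum_k\eta^k=0$, and hence $\sum_m\Gamma(m)=0$. Summing (3.1) over a period gives

$$\Gamma(0)=\lambda\sum_{k=1}^nR(v^{k-1},v^k,v^{k+1})-(1-\lambda)\sum_{k=1}^nB(v^k,v^{k-1}).\tag{4.1}$$

**Lemma 4.1.** Consider (I) on $U^n$ with the generating function $J^{\oplus n}$.

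(i) If $\Gamma(0)>0$, then some single-valued Lipschitz $H$, monotone at a root $\hat u$, has an $n$-periodic run that contains no root.

(ii) If $\Gamma(0)>\Gamma(m)$ for all $m\not\equiv0\pmod n$, then there is a polyhedral convex $F$ with a minimiser $\hat u$ such that $H=\partial F$ has an $n$-periodic run. Along this run, $F(u^k)-F(\hat u)$ is a positive constant.

In both cases we may take $u^1,\dots,u^n$ linearly independent, with barycentre $\hat u$.

*Proof.* Put $u^k:=(v^{k+j})_{j=1}^n$ and $h^k:=(\eta^{k+j})_{j=1}^n$. This is a run for any $H$ with $h^k\in H(u^k)$ for all $k$. With $\hat u$ the barycentre,

$$\langle h^k|u^l\rangle=\Gamma(l-k),\qquad\langle h^k|\hat u\rangle=0,\qquad\sum_{k=1}^nh^k=0.$$

To arrange independence, choose $e\in U$ and $f\in U^*$ with $\langle f|e\rangle=1$, and replace $v^0$ by $v^0+te$ in each period. This adds $t$ times a permutation matrix to $[\langle f|v^{k+j}\rangle]_{k,j}$, which makes it invertible for all but finitely many $t$. The strict inequalities persist for small $t$, because a differentiable convex function is $C^1$ on finite-dimensional subspaces.

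(i) Take $H(u):=\sum_{k=1}^n\max\{0,1-\|u-u^k\|/\delta\}\,h^k$. For small $\delta>0$, the $n$ balls involved are disjoint, and $\langle h^k|u-\hat u\rangle>0$ on the $k$-th one. So $H$ has the required properties.

(ii) Take $F(u):=\max_k\langle h^k|u\rangle$. Then $F\ge0=F(\hat u)$. Moreover, $F(u^k)=\Gamma(0)=\langle h^k|u^k\rangle$, so $h^k\in\partial F(u^k)$. Finally, $\Gamma(0)>0$ because $\sum_m\Gamma(m)=0$. ∎

**Theorem 4.2 (Exactness).** If $\lambda>\lambda_J$, then the conclusion of Lemma 4.1 (i) holds for some $n$.

*Proof.* As $(1-\lambda)/\lambda<\rho(J)$, some chain $w^0,\dots,w^m$ satisfies

$$\lambda\sum_{k=1}^{m-1}R(w^{k-1},w^k,w^{k+1})>(1-\lambda)\sum_{k=1}^mB(w^k,w^{k-1}).$$

Close the chain by repeating $w^m$, returning to $w^0$ along a segment in $\ell$ equal steps, and repeating $w^0$.

The new $R$-terms at the repeated points vanish. The other new $R$-terms are non-negative, since $DJ$ is monotone. The new $B$-terms sum to at most $\ell^{-1}\langle DJ(w^0)-DJ(w^m)|w^0-w^m\rangle$. By (4.1), $\Gamma(0)>0$ for large $\ell$. ∎

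### 4.2 Convex minimisation

The operator in Theorem 4.2 need not be monotone away from $\hat u$. We now show that the obstruction persists for subdifferentials.

**Theorem 4.3.** Let $v,e\in U$ and $\varphi(t):=B(v+te,v)$. For $a,b>0$, put $P:=-\varphi'(-a)\ge0$ and $Q:=\varphi'(b)$. Suppose $Q>0$ and

$$\lambda>\frac ba+\frac PQ.\tag{4.2}$$

Then the conclusion of Lemma 4.1 (ii) holds for some $n$. In particular, it holds whenever $\lambda>4/c(J)$.

*Proof.* We use a sawtooth that falls from $b$ through $0$ to $-a$, and then rises slowly. With $\delta:=(a+b)/(n-2)$, set

$$t_0:=b,\qquad t_1:=0,\qquad t_k:=-a+(k-2)\delta\quad(2\le k\le n).$$

Extend this periodically, and let $v^k:=v+t_ke$ and $s_k:=\varphi'(t_k)$. Thus $(s_0,s_1,s_2)=(Q,0,-P)$, and $-P\le s_k\le Q$ for all $k$.

The increments $d_k:=t_k-t_{k-1}$ equal $\delta$, except for $d_1=-b$ and $d_2=-a$. Summation by parts gives $\Gamma(m)=\sum_ks_k(d_{k+m+1}-\lambda d_{k+m+2})$. Hence

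$$\Gamma(-j)=(1-\lambda)\delta\sum_{k=1}^ns_k+E_j+O(\delta),\qquad E_j:=\lambda bs_{j-1}+(\lambda a-b)s_j-as_{j+1}.$$

The first term does not depend on $j$. By (4.2), $\lambda a>b$, and so $(1-\lambda)(a+b)\le a$. As $n\to\infty$, the uniform continuity of $\varphi'$ on $[-a,b]$ gives, uniformly in $j$,

$$\begin{aligned}
E_0&=\lambda bQ+(\lambda a-b)Q+o(1),\\
E_1&=\lambda bQ+aP,\\
E_2&\le-(\lambda a-b)P+aP\le aP,\\
E_j&=-(1-\lambda)(a+b)s_j+o(1)\le aP+o(1)\qquad(3\le j\le n-1).
\end{aligned}$$

Condition (4.2) says that $(\lambda a-b)Q>aP$. For large $n$, $\Gamma$ therefore has its strict maximum at $0$, and Lemma 4.1 (ii) applies.

For the last claim, take $c$ with $4/\lambda<c<c(J)$. By Lemma 2.1 (i), there are $v,e$ with $\varphi(1)>\varphi(-c)$. Choose $b=1$ and $a=c/2$. Convexity gives $Q\ge\varphi(1)>0$ and $P\le2\varphi(-c)/c$. So the right-hand side of (4.2) is at most $4/c<\lambda$. ∎

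We can now answer the qualitative question of the introduction.

**Corollary 4.4 (Necessity of the Cauchy inequality).** The following are equivalent.

(i) Inequality (1.1) holds for some $\beta$.

(ii) For some $\lambda\in(0,1)$, every run satisfies $\langle h^k|u^k-\hat u\rangle\to0$, for every $n$ and every $H$ on $U^n$ that is monotone at a root $\hat u$.

(iii) For some $\lambda\in(0,1)$, every run for $H=\partial F$ satisfies $F(u^k)\to\min F$, for every $n$ and every polyhedral convex $F$ on $U^n$ that has a minimiser.

*Proof.* Lemma 2.1 and Theorem 3.3 give (i)⇒(ii). The subgradient inequality gives (ii)⇒(iii). If (i) fails, then $c(J)=\infty$, and Theorem 4.3 refutes (iii) for every $\lambda$. ∎

**Example 4.5.** The function $J=\cosh$ is elliptic and analytic. As $v\to\infty$, we have $B(v+d,v)\sim\frac12e^v(e^d-1-d)$. So (2.3) fails for all $\alpha=\beta$, and $\lambda_J=0$.

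**Example 4.6.** The construction under (4.2) evaluates $J$ only near one segment. It therefore also applies when $J$ is defined on an open convex set.

Suppose the slope of $J$ tends to $+\infty$ along a segment ending on the boundary, as for $t\log t$ and $-\log t$. First place $v$ so near that end that $b/a<\lambda/2$ for all admissible $b$. Then choose $b$ so that $P/Q<\lambda/2$. Thus, for every $\lambda\in(0,1)$, the entropic inertial proximal point method cycles on some polyhedral convex function.

**Remark 4.7.** Here the number of blocks depends on $\lambda$. For maximal monotone operators, three blocks suffice as soon as $\lambda/(1+\lambda)>b/a+P/Q$. Indeed, the cycle $(t_0,t_1,t_2)=(b,0,-a)$ has

$$\Gamma(0)=\lambda[Q(a+b)+Pa]-(1+\lambda)[Qb+P(a+b)]>0.$$

For $k\not\equiv l$, we get $\langle h^k-h^l|u^k-u^l\rangle=2\Gamma(0)-\Gamma(1)-\Gamma(-1)=3\Gamma(0)$. So the pairs $(u^k,h^k)$ and $(\hat u,0)$ extend to a maximal monotone graph.

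### 4.3 Starting from rest

In [12], the method is initialised with $u^{-1}=u^0$. This does not prevent cycling.

**Lemma 4.8.** Suppose $J$ is supercoercive or $DJ$ is surjective. Let a run for $H$ lie in a polytope $C$. Suppose some $f\in U^*$ attains its maximum over $C$ only at $u^1$, and its minimum only at $u^2$. Then, for some $w\in U$, the sequence $w,w,u^1,u^2,\dots$ is a run for $H+N_C$.

*Proof.* For $t>0$, choose $w$ such that $g:=DJ(w)-DJ(u^1)$ agrees with $tf$ on $C-C$. In the supercoercive case, such a $w$ is obtained by minimising $J-\langle DJ(u^1)+tf|\cdot\rangle$ over the affine hull of $C$.

The first two steps of (I) hold if

$$g-h^1\in N_C(u^1)\qquad\text{and}\qquad DJ(u^1)-DJ(u^2)-\lambda g-h^2\in N_C(u^2).$$

Testing against the finitely many vertices of $C$ proves both inclusions for large $t$. The later steps are unchanged. ∎

For the runs of Lemma 4.1, take the simplex $C=\operatorname{conv}\{u^1,\dots,u^n\}$, which contains $\hat u$. Adding $N_C$ preserves monotonicity at $\hat u$. In the minimisation case it just adds the constraint $u\in C$.

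## 5 Thresholds of specific divergences

### 5.1 Elliptic and smooth generating functions

Suppose that

$$\frac\gamma2\|v-u\|^2\le B(v,u)\le\frac L2\|v-u\|^2\qquad(u,v\in U)\tag{5.1}$$

for some $L\ge\gamma>0$. This holds under the hypotheses of the Cauchy lemma in [12, §2], taken on the whole space. Write $\kappa:=L/\gamma$.

The bound obtained in [12] is $\lambda<1/(2+\kappa)$. Optimising the free parameter of that lemma would give $1/(1+2\sqrt\kappa)$. Summing along the chain before estimating gives the optimal bound.

**Theorem 5.1.** In any Banach space, (5.1) implies $\lambda_J\ge1/(2+\sqrt\kappa)$.

*Proof.* We prove (CC) with $\rho=1+\sqrt\kappa$. Put $w^{m+1}:=w^m$, $d_k:=w^k-w^{k-1}$, and $z^k:=w^k-d_{k+1}/\rho$. For $1\le k\le m$, (2.1) and (5.1) give

$$\begin{aligned}
B(w^k,w^{k-1})-\rho^{-1}R(w^{k-1},w^k,w^{k+1})&=B(z^k,w^{k-1})-B(z^k,w^k)\\
&\ge\frac\gamma2\Bigl\|d_k-\frac{d_{k+1}}\rho\Bigr\|^2-\frac L{2\rho^2}\|d_{k+1}\|^2.
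\end{aligned}$$

Let $\Sigma:=\sum_{k=1}^m\|d_k\|^2$. By Minkowski's inequality, $\sum_{k=1}^m\|d_k-d_{k+1}/\rho\|^2\ge(1-1/\rho)^2\Sigma$. The right-hand sides therefore sum to at least

$$\frac{\gamma(\rho-1)^2-L}{2\rho^2}\,\Sigma=0.\qquad∎$$

**Theorem 5.2 (Sharpness for the PDBS).** Let $\kappa>1$ and $\lambda>1/(2+\sqrt\kappa)$. There exist $\mu,\chi>0$ and generating functions $J_X,J_Y$ on $\mathbb R^2$ with the following properties. For the problem

$$\min_{x\in\mathbb R^2}\max_{y\in\mathbb R^2}\ \frac\mu2|x|^2+\chi\langle x,y\rangle-\frac\mu2|y|^2,$$

with $K(x,y)=\chi\langle x,y\rangle$, the function $J^0$ satisfies (5.1) with $L/\gamma<\kappa$. Yet the inertial PDBS has a non-constant periodic run.

*Proof.* Choose $q\in[1,\sqrt\kappa)$ with $\lambda>1/(2+q)$. The latter is equivalent to

$$\Delta:=\frac{q-1}{q+1}-\frac{1-3\lambda}{1-\lambda}>0.$$

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega:=2\pi/n$, $\zeta:=e^{i\omega}$, and let $\Pi$ be the convex polygon with vertices $\zeta^k$. Define

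$$J_X(x):=\tfrac12|x|^2+\tfrac{q^2-1}2\operatorname{dist}(x,\Pi)^2,\qquad x^k:=(1+q^{-1}e^{i\omega/2})\zeta^k.$$

Then $J_X$ satisfies (5.1) with the constants $1$ and $q^2$. The vector $e^{i\omega/2}\zeta^k$ is normal to $\Pi$ at $\zeta^k$, so $x^k$ projects onto $\zeta^k$. Consequently

$$\nabla J_X(x^k)=\nu x^k\qquad\text{for}\qquad\nu:=\frac{1+qe^{i\omega/2}}{1+q^{-1}e^{i\omega/2}}.$$

Put $A:=(1-\bar\zeta)(1-\lambda\bar\zeta)$. As $n\to\infty$, we have $A=O(\omega)$ and

$$\arg A=\frac\pi2-\frac\omega2\,\frac{1-3\lambda}{1-\lambda}+O(\omega^2),\qquad\arg\nu=\frac\omega2\,\frac{q-1}{q+1}+O(\omega^2).$$

Thus $\arg(A\nu)=\frac\pi2+\frac12\Delta\omega+O(\omega^2)$, whereas $\arg(i\sqrt{1-A^2})=\frac\pi2+O(\omega^2)$. For large $n$, the number $A\nu$ therefore lies strictly inside the cone spanned by $i\sqrt{1-A^2}$ and $-1$. That is,

$$\mu+A\nu=i\chi\sqrt{1-A^2}\tag{5.2}$$

for some $\mu,\chi>0$. Taking imaginary parts shows that $\chi=O(\omega)$.

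Now set

$$\xi:=\frac{-i\sqrt{1-A^2}}{1-A},\qquad y^k:=\xi x^k,\qquad J_Y(y):=|\xi|^2J_X(y/\xi).$$

The function $J_Y$ has the same constants as $J_X$, and $\nabla J_Y(y^k)=\nu y^k$. For $u^k=(x^k,y^k)$, the method (I) reads $H(u^k)+A\nabla J^0(u^k)=0$. Its two components are

$$\mu+A\nu=-\chi\xi(1-A)\qquad\text{and}\qquad(\mu+A\nu)\xi=\chi(1+A).$$

Both follow from (5.2). Finally, $J^0$ satisfies (5.1) with $\gamma=1-\chi$ and $L=q^2+\chi$. Their ratio is below $\kappa$ for large $n$. ∎

**Remark 5.3.** The bound is also sharp for runs started from rest. Append $\delta e_k$ to both $x^k$ and $y^k$, where $e_k$ are the unit vectors of $\mathbb R^n$, indexed modulo $n$. Extend $J_X$ and $J_Y$ by $\frac12|\cdot|^2$ in the new coordinates, and keep $K$.

At the extended point $\tilde x^k$, the method needs the subgradient

$$f^k:=\bigl(\mu x^k,\ -\delta[e_k-(1+\lambda)e_{k-1}+\lambda e_{k-2}]\bigr).$$

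For small $\delta>0$, the product $\langle f^l,\tilde x^k\rangle$ is largest at $l=k$. So $F:=\max_l\langle f^l,\cdot\rangle$ provides this subgradient, and $G_*$ is built in the same way. The extended primal and dual orbits span simplices, and Lemma 4.8 applies to their product.

### 5.2 The value one third

**Theorem 5.4 (Rigidity).** We always have $\lambda_J\le1/3$. Equality holds if and only if $B(v,u)=\frac12\mathcal Q(v-u)$ for a quadratic form $\mathcal Q$.

*Proof.* In the quadratic case, (2.3) holds with $\alpha=\beta=1$, so $\rho(J)\le2$. Long arithmetic progressions in (CC) give $\rho(J)=2$. It remains to show that $\rho(J)\le2$ forces $J$ to be quadratic.

Restrict $J$ to a line and mollify it. The resulting smooth function $\varphi$ still satisfies (CC) with $\rho=2$. Let $\psi\in C^\infty(\mathbb R)$ have derivative supported in $(0,1)$. Take $w^k:=\psi(k/m)$ and $d_k:=w^k-w^{k-1}$. Taylor expansion gives

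$$2B_\varphi(w^k,w^{k-1})-R(w^{k-1},w^k,w^{k+1})=-\tfrac16\varphi'''(w^k)d_k^3-\varphi''(w^k)d_k(d_{k+1}-d_k)+O(m^{-4}).$$

Sum over $k$, multiply by $m^2$, and let $m\to\infty$. By (CC) and integration by parts,

$$0\le-\frac16\int\varphi'''(\psi)(\psi')^3-\int\varphi''(\psi)\psi'\psi''=\frac13\int\varphi'''(\psi)(\psi')^3.$$

We may take $\psi$ increasing or decreasing, with range in any small interval. Hence $\varphi'''=0$.

Removing the mollification, we see that $J$ is a polynomial of degree at most two on every line. The same then holds on every finite-dimensional subspace, which gives the claimed form of $B$. ∎

For $\lambda=1/3$, (I) is the two-step backward differentiation formula for $\frac{d}{dt}DJ(u)+H(u)\ni0$. In the quadratic case, (CC) with $\rho=2$ expresses its G-stability [6]. By Theorem 5.4, no other Bregman divergence satisfies this inequality.

### 5.3 Lebesgue spaces

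Condition (5.1) gives $U$ type and cotype 2. By Kwapień's theorem [10], it can thus hold only if $U$ is isomorphic to a Hilbert space. Inertia is possible more widely.

**Theorem 5.5.** Let $J_p:=\frac1p\|\cdot\|^p$ on a non-zero space $L^p$, where $1<p<\infty$, and let $r:=\max\{p,p/(p-1)\}$. Then $\lambda_{J_p}$ is positive and depends only on $r$. Moreover,

$$\lambda_{J_p}=(1+o(1))\,\frac{\log r}{2r}\qquad(r\to\infty).$$

For every $\varepsilon>0$ and all large $r$, the conclusion of Lemma 4.1 (ii) holds for each $\lambda\ge(1+\varepsilon)\log r/(2r)$.

*Proof.* By integration and by restriction to a line, it suffices to treat $U=\mathbb R$. Replacing a chain $\{w^k\}$ by $\{J_p'(w^{m-k})\}$, and $p$ by its conjugate exponent, leaves both sides of (CC) unchanged. So $\rho(J_p)=\rho(J_r)$.

*Lower bound.* Let $p=r\ge2$. By homogeneity, it suffices to check (2.3) at $v=0$ and $v=1$. At $v=0$ it reads $\alpha^{1-p}\le\beta$, which will hold for our choices. At $v=1$ it concerns

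$$\varphi(t):=pB(1+t,1)=|1+t|^p-1-pt.$$

The ratio $\varphi(-t)/\varphi(t)$ tends to $1$ as $t\to0$ and as $|t|\to\infty$, so it is bounded. By Lemma 2.1, $\lambda_{J_p}>0$.

Now fix $\varepsilon\in(0,1)$ and put $\alpha:=(2+2\varepsilon)p/\log p$. We bound $\varphi(t/\alpha)/\varphi(-t)$ for $t>0$ in three ranges.

- Let $t\le1/p$. On $[-1/p,1/p]$, the function $\varphi''/(p(p-1))$ lies in $[1/e,e]$. The ratio is at most $e^2/\alpha^2$.
- Let $1/p\le t\le2+\varepsilon$. Convexity gives $\varphi(-t)\ge pt\,\varphi(-1/p)\ge pt/4$ and $\varphi(t/\alpha)\le t\,e^{(2+\varepsilon)p/\alpha}$. The ratio is at most $4p^{-\varepsilon/(2+2\varepsilon)}$.
- Let $t\ge2+\varepsilon$. The ratio is at most $\bigl(\frac{1+t/\alpha}{t-1}\bigr)^p\le\bigl(\frac{1+3/\alpha}{1+\varepsilon}\bigr)^p$.

For large $p$, all three bounds are below $\varepsilon$. Also $\varphi(-t)\le\varphi(t)$ for $t\ge0$, because the same holds for $\varphi''$. Hence (2.3) holds with $\beta=\varepsilon\alpha$, and

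$$\rho(J_p)\le2(1+\varepsilon)^2\,\frac p{\log p}.$$

*Upper bound.* Put $s:=(1+\varepsilon/2)\log r/r$ and $T:=(1+s)^{r-1}-1=r^{1+\varepsilon/2+o(1)}$. We apply Theorem 4.3 in the direction $+1$.

- For $p\ge2$, take $(v,a,b)=(1,2,s)$. Then $(P,Q)=(2,T)$.
- For $p<2$, take $(v,a,b)=(-1,T,2)$. Then $(P,Q)=(s,2)$.

In both cases, for large $r$,

$$\frac ba+\frac PQ=\frac s2+\frac2T<(1+\varepsilon)\frac{\log r}{2r}.$$

This produces the periodic runs. By Theorem 3.3 (i), they cannot exist for $\lambda<\lambda_{J_p}$. ∎

For comparison, (2.3) shows that any $\beta$ in (1.1) is at least $\varphi(2)/\varphi(-2)=(3^p-1-2p)/(2p)$. This explains the exponentially small entry in Section 1.1.

## 6 Further directions

### 6.1 Smaller classes of operators

For an individual $J$, we proved $\lambda_J$ exact for operators that are monotone at a root. For maximal monotone operators and for subdifferentials, we have located the threshold only within a universal factor. Polyhedral cycles appear for every $\lambda\in(12\lambda_J,1)$, because Lemma 2.1 and Theorem 5.4 give

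$$\frac4{c(J)}\le\frac8{\rho(J)}\le12\lambda_J.$$

Theorem 5.2 closes this gap for monotone operators in the worst case over a given condition number. Theorem 5.5 closes it asymptotically in $L^p$, for both classes.

### 6.2 The endpoint and variable parameters

At $\lambda=\lambda_J$, the gap estimate of Example 3.2 still holds, but we have not decided whether the iterates converge. We have also kept $\lambda$ constant. Variable parameters would call for a weighted form of (CC).

## Glossary

- **Elliptic.** The lower bound in (5.1) holds for some $\gamma>0$.
- **Supercoercive.** $J(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. Elliptic functions and $J_p$ have this property.
- **Polyhedral convex function.** A maximum of finitely many continuous affine functions.
- **Normal cone.** For $u\in C$, $N_C(u):=\{g\in U^*:\langle g|v-u\rangle\le0\text{ for all }v\in C\}$. It is empty for $u\notin C$.
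- **Weak-to-strong outer semicontinuous.** If $h^k\in H(u^k)$, $u^k\rightharpoonup u$ and $h^k\to h$, then $h\in H(u)$. Maximal monotone operators have this property.
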